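# ONLINE LOW-RANK APPROXIMATION VIA SPHERICAL PARTITIONING: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit the main theorem of *Online Low-Rank Approximation via Adaptive Spherical Partitioning* [SP], which bounds the regret and runtime of multiplicative weights over a hierarchical partition of the sphere. We derive both bounds in half a page from the triangle inequality and one potential argument. Our regret bound is smaller by a factor of $\sqrt k$ and has no $\varepsilon\mathcal C$ term. We use the algorithm of [SP] with one change: the two constants in its refinement test, which are tied together there, are chosen separately. A change is necessary. We show independently that the theorem is false for the tied algorithm, however that algorithm is tuned.

## 1 INTRODUCTION

Low-rank approximation compresses a dataset by projecting it onto a subspace of small dimension. In the online problem, the subspace must be chosen ahead of the data. Unit vectors $x_1,\dots,x_T\in\mathbb R^d$ arrive one at a time. Before seeing $x_t$, the learner picks a $k$-dimensional subspace $E_t$, and it then pays
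$$\ell(E_t,x_t)=\min_{y\in E_t}\|x_t-y\|^2\in[0,1].$$
We compare its total loss with that of the best fixed subspace:
$$\mathrm{Regret}_T=\sum_{t=1}^T\ell(E_t,x_t)-\mathcal C,\qquad \mathcal C=\min_{\dim E=k}\ \sum_{t=1}^T\ell(E,x_t).$$

The approach of [SP] is to treat this as prediction with expert advice. The sphere is divided into regions, which are refined as points arrive. Each $k$-tuple of regions is an expert, and it recommends the span of its $k$ centroids. Theorem 3.1 of [SP] asserts that this algorithm has expected regret and runtime
$$O\!\left(k\log\!\Big(\frac{kT^3\sqrt d}{\varepsilon^2}\Big)\sqrt{dT}\right)+\varepsilon\mathcal C
\qquad\text{and}\qquad
T\cdot\tilde O\!\left(\frac{\sqrt d\,k^2T^3\log T}{\varepsilon^2}\right)^{kd}.\tag{1}$$
The argument there uses an online coreset theorem and twelve intermediate statements.

**Paper organization.** Section 2 summarizes the results. Section 3 states the algorithm, the theorem and two lemmas. Appendix A discusses earlier proofs, Appendix B gives the counterexample, and Appendix C treats weighted losses. The whole proof of the theorem is Appendix D, which can be read directly after Section 3.

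## 2 OUR CONTRIBUTIONS

**A short proof.** The refinement test allows a region to have diameter proportional to its distance from the new point, and it never asks for a diameter below a fixed floor. Distances on the sphere are at most $\pi$. So if the constant of proportionality is small, the first point alone makes *every* region small. We then round an optimal orthonormal basis to centroids and reconstruct each point *with its original coefficients*. This avoids comparing projectors or controlling the conditioning of the rounded basis. No coreset guarantee or other outside result is used.

**A necessary correction.** Write the test as $\Delta_R\le\max(\alpha r/2,\delta)$, where $\Delta_R$ is the diameter of the region and $r$ is its distance from the point. We call $\alpha$ the *slope* and $\delta$ the *floor*. In [SP], $\alpha=\varepsilon_{\rm hrd}$ and $\delta=\alpha/(2T^3)$. We keep the floor used in the runtime calculation of [SP] and set the slope to $T^{-1/2}$. This costs nothing in (1), since that runtime already pays for a full grid at the floor.

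With the tie in place, our proof still gives the regret bound, but with $T^{7/2}$ in place of $T^3$ in the runtime. Theorem B.1 shows that no tied choice gives both bounds in (1). The original argument fails in its Lemma 3.6, which bounds the distance from a point to the line through one basis vector by the distance to the whole subspace. That inequality holds in the opposite direction.

## 3 ALGORITHM

Algorithm 1 restates Algorithms 1 and 2 of [SP], together with their mass-tree weights. An *expert* is a $k$-tuple $S$ of regions in the current partition. Its subspace $E(S)$ is the span of their centroids, completed to dimension $k$ by a fixed rule if the centroids are dependent. Regions are defined in Section 3.1.

---

**Algorithm 1** Multiplicative weights on a spherical partition [SP]

**Input:** rank $k$, slope $\alpha$, floor $\delta$, learning rate $\eta\in(0,\frac12]$

Start with the sphere as the only region, and give the only expert weight $1$. For $t=1,\dots,T$:

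1. Draw an expert $S$ with probability proportional to its weight, and play $E(S)$.
2. Observe $x_t$. Multiply the weight of each expert $S$ by $1-\eta\,\ell(E(S),x_t)$.
3. If the coreset keeps $x_t$, repeatedly replace a region by its children whenever it fails the test
$$\Delta_R\le\max\big(\alpha\operatorname{dist}(x_t,R)/2,\ \delta\big).\tag{2}$$
4. Divide the weight of each old expert equally among the new experts descended from it.

---

The only property of the coreset that we use is that it keeps $x_1$, as any relative-error coreset of a one-point stream must. One may simply keep every point. The pseudocode in [SP] refines at $x_t$ before playing. We refine afterwards so that the algorithm is online, but all our arguments apply to either order.

The main theorem follows, and its proof is in Appendix D.

**Theorem 3.1.** *Let $1\le k<d$, $T\ge3$ and $0<\varepsilon\le1$. Set*
$$\alpha=\frac1{\sqrt T},\qquad \delta=\frac{\varepsilon^2}{k^2T^3\log T},\qquad \Lambda=\Big\lceil\log_2\frac{2\pi\sqrt d}{\delta}\Big\rceil,\qquad \eta=\min\Big(\frac12,\ \Lambda\sqrt{\frac{kd}{T}}\Big).$$
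*Then Algorithm 1 satisfies*
$$\mathbb E[\mathrm{Regret}_T]\le2\Lambda\sqrt{kdT}+9\sqrt{kT}=O\!\left(\sqrt k\,\log\!\Big(\frac{kT^3\sqrt d}{\varepsilon^2}\Big)\sqrt{dT}\right),$$
*and its runtime is $T\cdot O\big(\sqrt d\,k^2T^3\log T/\varepsilon^2\big)^{kd}$. In particular, both bounds in (1) hold.*

### 3.1 SPHERICAL REGIONS

Parametrize the unit sphere by polar coordinates $(\theta_1,\dots,\theta_{d-1})\in[0,\pi]^{d-2}\times[0,2\pi]$:
$$x=(\cos\theta_1,\ \sin\theta_1\cos\theta_2,\ \dots,\ \sin\theta_1\cdots\sin\theta_{d-1}).$$
A *region of depth $j$* is the image of one of the closed boxes obtained by halving every angular interval $j$ times. It has $2^{d-1}$ children. Its *centroid* is its mean under surface measure, scaled to unit length. If the mean is zero, any unit vector may be used. The diameter $\Delta_R$ and the distance in (2) are geodesic.

Changing one angle by $s$ moves a point by at most $|s|$, and the coordinate directions are orthogonal. Hence a region of depth $j$ has $\Delta_R\le2\pi\sqrt d\,2^{-j}$. A region of depth $\Lambda$ therefore always passes (2), so
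$$\text{all depths are at most }\Lambda,\text{ and the partition has at most }2^{d\Lambda}\text{ regions.}\tag{3}$$

As in [SP], we count real arithmetic operations, treat centroids, diameters and distances as primitives, and do not charge for the coreset. The geometric primitives can be avoided without changing the proof of Theorem 3.1. Use $2\pi\sqrt d\,2^{-j}$ in place of $\Delta_R$, and use the image of the box's midpoint both as the centroid and for measuring distance.

### 3.2 ROUNDING A BASIS

The first lemma bounds the cost of moving each basis vector to a centroid.

**Lemma 3.2.** *Let $u_1,\dots,u_k$ be an orthonormal basis of $E^*$. Let $S=(R_1,\dots,R_k)$, where $u_i\in R_i$ and $\Delta_{R_i}\le\Delta$ for each $i$. Then every unit vector $x$ satisfies*
$$\ell(E(S),x)\le\ell(E^*,x)+4\sqrt k\,\Delta.$$

### 3.3 REGRET BOUND

A *path* is a sequence $S_1,\dots,S_T$ in which $S_t$ is an expert of round $t$, and each region of $S_{t+1}$ equals or descends from the corresponding region of $S_t$. Let $m_t$ be the average of $\ell(E(S),x_t)$ under the distribution in step 1. The expected total loss of the algorithm is $\mathbb E\sum_t m_t$.

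Step 2 multiplies the total weight by $1-\eta m_t$, and step 4 preserves it. The final total weight is therefore
$$\Phi=\prod_{t=1}^T(1-\eta m_t).\tag{4}$$
Comparing $\Phi$ with the weight of one path gives the second lemma.

**Lemma 3.3.** *Every path satisfies*
$$\sum_{t=1}^T m_t\le\sum_{t=1}^T\ell(E(S_t),x_t)+\eta T+\frac{kd\Lambda^2}{\eta}.$$

Theorem 3.1 follows by applying both lemmas to a path whose regions contain an optimal basis.

## REFERENCES

[SP] *Online Low-Rank Approximation via Adaptive Spherical Partitioning.* Manuscript.

S. Arora, E. Hazan and S. Kale. The multiplicative weights update method: a meta-algorithm and applications. *Theory of Computing* 8, 2012.

G. Buzaglo, D. Garber, E. Hazan and O. Shamir. Nearly optimal online PCA with linear memory. arXiv:2612.21107, 2026.

V. Cohen-Addad, B. Guedj, V. Kanade and G. Rom. Online $k$-means clustering. *AISTATS*, 2021. arXiv:1909.06861.

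N. Gogate, A. Lu, D. P. Woodruff and S. Zhou. Online geometric optimization via projection, hierarchical discretization, and convex relaxation. arXiv:2611.39216, 2026.

W. Kotłowski and M. K. Warmuth. PCA with Gaussian perturbations. arXiv:1506.04855, 2015.

N. Littlestone and M. K. Warmuth. The weighted majority algorithm. *Information and Computation* 108, 1994.

J. Nie, W. Kotłowski and M. K. Warmuth. On-line PCA with optimal regrets. arXiv:1306.3895, 2013.

M. K. Warmuth and D. Kuzmin. Randomized online PCA algorithms with regret bounds that are logarithmic in the dimension. *JMLR* 9, 2008.

## A RELATED WORK

**Online low-rank approximation.** The closest result is Theorem 4.1 of Gogate et al. (2026). They replace the spherical partition by a partition of the Grassmannian, refined before the first round. Our proof shares with theirs the idea of having fine resolution everywhere from the start. Before applying multiplicative weights, they cover the Grassmannian by $\binom dk$ charts using minors of largest determinant, bound the chordal radius of each cell, and prove a second-order estimate for the total loss at its minimizer. Here the two triangle inequalities of Lemma 3.2 take the place of those three steps. Their additional work yields a much smaller set of experts.

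**Online PCA.** Better bounds than (1), in polynomial time, have long been known for other algorithms, and we claim no new rate. Warmuth & Kuzmin (2008) and Nie et al. (2013) run mirror descent over the convex hull of the projectors, and the latter obtain the optimal regret $O(\sqrt{kT})$. These proofs need a Bregman projection and a decomposition of each iterate into projectors. Kotłowski & Warmuth (2015) follow the perturbed leader, using a Gaussian stability estimate and a random-matrix eigenvalue bound. Buzaglo et al. (2026) achieve linear memory by a complex-analytic argument. None of these tools is needed here, and none of these papers analyzes spherical partitioning.

**Online learning with experts.** Running multiplicative weights on a fine net is folklore, and so is holding one factor fixed while rounding the other. The potential argument in Lemma 3.3 is that of Littlestone & Warmuth (1994), in the form given by Arora et al. (2012). The refinement test and the inherited weights come from Cohen-Addad et al. (2021), whose $k$-means algorithm [SP] adapts. What we add is the observation that these elementary ideas suffice for (1) once the slope is separated from the floor, together with the counterexample below.

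## B LOWER BOUND

This appendix shows why the algorithm of [SP] has to be changed. It is not used in the proof of Theorem 3.1. Implicit constants here may depend on $d$.

**Theorem B.1.** *Fix $k=2$ and $d\ge3$, and let $T$ be a sufficiently large multiple of $4$. Run Algorithm 1 with any $\alpha\in(0,1]$, any $\eta\in(0,\frac12]$, and $\delta=\alpha/(2T^3)$.*

*(a) If $\alpha\ge T^{-1/30}$, then on some stream with $\mathcal C\le\sqrt T$ the expected loss is at least $T^{0.52}/20$.*

*(b) If $\alpha<T^{-1/30}$, then on some stream the algorithm creates at least $T^{91(d-2)/15}$ experts.*

For fixed $\varepsilon$, case (a) contradicts the regret bound in (1). It includes the tuning $\alpha=\Theta(1/\log T)$ of [SP]. For $d=200$, case (b) gives $T^{1201.2}$ experts, which exceeds the runtime $\tilde O(T^{1201})$ in (1).

*Proof.* For (b), take $x_1=e_1$. At depth $j$ there are $2^{j(d-2)}$ regions with $\theta_1\in[0,\pi2^{-j}]$. Each contains $x_1$ and has diameter at least $\pi2^{-j}$. All of them are therefore split until $2^j\ge\pi/\delta\ge T^{91/30}$. The number of experts is the square of the number of regions.

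For (a), put $\gamma=T^{-0.2}$, $\zeta=T^{-0.05}$ and $\rho=T^{-0.24}$. Define
$$y_1=e_d,\qquad y_2=\cos\gamma\,e_d+\sin\gamma\,e_{d-1},\qquad y_3=z+\sqrt{1-\|z\|^2}\,e_{d-1},$$
where $z\in\operatorname{span}(e_1,\dots,e_{d-2})$ has $\|z\|\le\zeta$ and is chosen below. The first half of the stream alternates $y_1$ and $y_2$, and the second half repeats $y_3$. The plane spanned by $y_1,y_3$ is within $\gamma\zeta$ of $y_2$, so $\mathcal C\le T\gamma^2\zeta^2=\sqrt T$.

**The first half creates few regions.** Let $\mathcal T$ consist of the regions all of whose proper ancestors fail (2) at $y_1$ or at $y_2$. If a region $R$ of depth $j$ fails (2) at $y$, then $\operatorname{dist}(y,R)<2\Delta_R/\alpha$. Hence
$$R\text{ lies within distance }O(2^{-j}/\alpha)\text{ of }y.\tag{5}$$
The point $e_d$ has a unique preimage in polar coordinates, and the parametrization is nonsingular there. So the preimage of a ball of radius $s$ about $y_1$ or $y_2$ has diameter $O(s)$. By (5), only $O(\alpha^{1-d})$ regions of each depth fail the test at these points. There are $O(\log T)$ depths, so $|\mathcal T|=O(T^{(d-1)/30}\log T)$.

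**Choosing $z$.** Let $\mathcal P$ be the set of planes $E(S)$, for $S\in\mathcal T^2$, that contain a unit vector $c$ with $c_d\ge\frac12$. Suppose such a plane $E$ contains a point $p$ with $\|p-y_3\|\le\rho$. Then $|p_d|\le\rho$, so $p-(p_d/c_d)c$ lies on the line $E\cap e_d^\perp$ and is within $3\rho$ of $y_3$. Thus $y_3$ is within $6\rho$ of one of the two unit vectors on that line, which confines $z$ to two balls of radius $6\rho$.

Taken over all of $\mathcal P$, these balls cover at most a fraction
$$2|\mathcal T|^2(6\rho/\zeta)^{d-2}=O\big(T^{(d-1)/15-0.19(d-2)}\log^2T\big)=o(1)$$
of the ball $\|z\|\le\zeta$. Choose $z$ outside them. Then $y_3$ is farther than $\rho$ from every plane in $\mathcal P$.

**Every path loses at least $T\rho^2/10$.** Suppose some path loses less. Then its plane is farther than $\rho$ from $x_t$ in fewer than $T/10$ rounds. Its expert changes at most $2\Lambda=O(\log T)$ times. So in some two consecutive rounds of the first half it uses a single expert, whose plane $E$ is within $\rho$ of both $y_1$ and $y_2$.

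This plane is within $O(\rho/\gamma)$ of both $e_d$ and $e_{d-1}$. Its orthogonal projector $\mathbf P$ satisfies $\sum_i\|\mathbf Pe_i\|^2=2$, so $\|\mathbf Pe_1\|=O(\rho/\gamma)$. Both centroids of the expert therefore have $|c_1|=O(\rho/\gamma)$.

On the other hand, the centroid of a region of depth $j\ge1$ has $|c_1|=\Omega(2^{-j})$. Indeed, the first coordinate has constant sign on the region and has magnitude $\sin s$, where $s=|\theta_1-\pi/2|$. Put $h=\pi2^{-j}$. Either $s\ge h$ throughout the region, or $s$ ranges over $[0,h]$ with density proportional to $\cos^{d-2}s$. In the second case $s\in[h/4,h/2]$ with probability at least $\frac14\cos^{d-2}(\pi/4)$. Scaling the mean to unit length can only increase the magnitude of its first coordinate.

Hence the depths of both regions satisfy $2^{-j}=O(T^{-0.04})=o(\alpha)$. The regions have diameter $o(\alpha)$, and by (5) applied to their parents they lie within $o(1)$ of $e_d$. Since $y_3\perp e_d$, they and all their descendants pass (2) at $y_3$. So the path stays in $\mathcal T^2$, and its plane belongs to $\mathcal P$ throughout the second half. That plane is farther than $\rho$ from $x_t$ in all $T/2$ of these rounds, a contradiction.

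**The algorithm's loss.** The final weight $\Phi$ is a convex combination, over paths, of the products $\prod_t(1-\eta\,\ell(E(S_t),x_t))$. By (4) and the bounds $e^{-2s}\le1-s\le e^{-s}$ on $[0,\frac12]$,
$$e^{-2\eta\sum_tm_t}\le\Phi\le e^{-\eta T\rho^2/10}.$$
Thus $\sum_tm_t\ge T^{0.52}/20$, whichever points after $x_1$ the coreset keeps. $\square$

## C EXTENSION TO WEIGHTED LOW-RANK APPROXIMATION

The proof also covers the weighted loss $\min_{y\in E}\|\mathbf W_t^{1/2}(x_t-y)\|^2$ in the setting of Gogate et al. (2026), normalized so that $\mu\mathbf I\preceq\mathbf W_t\preceq\mathbf I$ with $\mu>0$. In the proof of Lemma 3.2 below, take $a$ to be the optimal weighted coefficient vector and measure residuals in the weighted norm. Since $\mathbf W_t^{1/2}\mathbf Ua$ is an orthogonal projection of $\mathbf W_t^{1/2}x$, we have $\sqrt\mu\,\|a\|\le\|\mathbf W_t^{1/2}\mathbf Ua\|\le1$. The error term becomes $4\Delta\sqrt{k/\mu}$, and Lemma 3.3 is unchanged. Taking $\alpha=\delta=\sqrt{\mu/T}$ gives expected regret $O(\sqrt{kdT}\log(dT/\mu))$.

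## D MISSING PROOFS

### D.1 ROUNDING A BASIS

*Proof of Lemma 3.2.* The mean $v_i$ of $R_i$ is within $\Delta$ of $u_i$. The centroid $c_i$ is a unit vector nearest to $v_i$, so $\|c_i-v_i\|\le\|u_i-v_i\|$ and hence $\|c_i-u_i\|\le2\Delta$.

Let $\mathbf U$ and $\mathbf V$ have columns $u_i$ and $c_i$, and put $a=\mathbf U^\top x$. Since $\mathbf Va\in E(S)$ and $\|a\|\le1$,
$$\sqrt{\ell(E(S),x)}\le\|x-\mathbf Va\|\le\|x-\mathbf Ua\|+\|\mathbf U-\mathbf V\|_F\le\sqrt{\ell(E^*,x)}+2\sqrt k\,\Delta.$$
Both square roots lie in $[0,1]$, where squaring is increasing and $2$-Lipschitz. $\square$

### D.2 REGRET BOUND

*Proof of Lemma 3.3.* Let $L$ be the total loss of the path. By (3), each of its $k$ regions is subdivided in at most $\Lambda$ rounds, each time into at most $2^{d\Lambda}$ pieces. So step 4 divides its weight by at most $2^{kd\Lambda^2}$ in total. Its final weight is at most $\Phi$. By (4) and the bounds $e^{-s-s^2}\le1-s\le e^{-s}$ on $[0,\frac12]$,
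$$2^{-kd\Lambda^2}e^{-\eta L-\eta^2T}\le\Phi\le e^{-\eta\sum_tm_t}.$$
Take logarithms and divide by $\eta$. $\square$

*Proof of Theorem 3.1.* We may assume $\eta=\Lambda\sqrt{kd/T}$, since otherwise the regret bound exceeds $T$. Take an orthonormal basis $u_1,\dots,u_k$ of an optimal subspace, and a path whose $i$-th region always contains $u_i$.

Once $x_1$ has been processed, (2) shows that every region has diameter at most $\max(\pi\alpha/2,\delta)\le2/\sqrt T$. The path loses at most $1$ in the first round, so by Lemma 3.2 its total loss is at most $\mathcal C+1+8\sqrt{kT}$. Lemma 3.3 now gives
$$\sum_{t=1}^Tm_t\le\mathcal C+9\sqrt{kT}+2\Lambda\sqrt{kdT}.$$
Taking expectations proves the regret bound.

By (3), there are at most $2^{kd\Lambda}\le(4\pi\sqrt d/\delta)^{kd}$ experts. A round takes $\mathrm{poly}(d)\le2^{O(d)}$ operations per expert, so the runtime is $T\cdot O(\sqrt d/\delta)^{kd}$. Substituting the value of $\delta$ completes the proof. $\square$
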